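# How Much Additive Exploration Survives Feedback? Sharp Excitation Rates for Learning-Based LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of an additive exploration signal can be cancelled by a causal feedback that is restricted only to have bounded average power. Excitation is measured by the smallest eigenvalue of the Gram matrix of $H$ lagged inputs and outputs, and we determine its worst-case growth up to constants. For naive exploration, whose variance decays as $1/\sqrt t$, the growth after $T$ steps is $T^{1/2}$ with one input, $T^{1/(2H)}$ with two, and $T^{1/(2\mathrm F_{H+2}-2)}$ with three, where $\mathrm F_k$ are the Fibonacci numbers. A linear recursion gives the exponent for every number of inputs $n_u$ and every variance $t^{-\beta}$ with $0<\beta<1$. If the variance is instead set by the Fisher Information Matrix (FIM), the growth is $T^{1/(1+\min\{n_u,H\})}$. We also prove that the FIM-based algorithm LQG-IF2E has $\tilde{\mathcal O}(\sqrt T)$ regret.

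## I. INTRODUCTION

A common way to control an unknown linear system is to add a small random signal to a certainty-equivalent input. With a variance decaying as $1/\sqrt t$, this achieves the optimal regret rate under state feedback [2], [3]. For partially observed Linear Quadratic Gaussian (LQG) control, regret bounds are given in [1], [4], and minimax rates were recently classified in [5].

Athrey et al. [1] compare two rules for the variance. LQG-NAIVE follows a fixed schedule. LQG-IF2E, which builds on [6], uses the inverse of the smallest eigenvalue of the FIM. The two rules produce very similar information growth in the simulations of [1], and a regret bound for LQG-IF2E is left open. That paper also points out a circularity in earlier proofs: excitation is derived from the quality of the controller, which itself rests on excitation.

This suggests asking what each rule guarantees by itself, whatever the controller does. The regressor contains several lags, and the feedback knows the past exploration signal. It can therefore arrange for that signal to nearly vanish from some combination of lags. Saturation does not obviously help, because it limits the power of a controller and not its gain.

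The closest result we know of is the diminishing-excitation theorem of Chen and Guo [7, Ch. 6]; see also Lai and Wei [8]. For variance $t^{-\beta}$ and feedback of bounded power, it gives excitation of the form $T^{1-q\beta}$ when $\beta<1/(2q)$, where $q$ grows with the model order. It allows non-Gaussian noise, but excludes the value $\beta=1/2$ used in regret minimization. Other results restrict the feedback, for example to time-invariant controllers [9] or to safeguarded state feedback [10]. Our proof bounds the conditioning of a Toeplitz matrix through its prediction error, an idea used for a single scalar Toeplitz matrix by Cybenko [11]. The new step is to follow one regressor direction across time scales.

The contributions are the following:

- The exact worst-case excitation exponent for every $\beta\in(0,1)$. It is always positive, and feedback can lower it only when there are at least two inputs.
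- The exact exponent for FIM-based exploration, and a resulting separation between the identification rates of the two rules.
- A regret bound of $\tilde{\mathcal O}(\sqrt T)$ for LQG-IF2E.

## II. PRELIMINARIES

### A. Notations

The eigenvalues of a symmetric matrix are $\lambda_1\le\lambda_2\le\cdots$. We write $f\lesssim g$ if $f\le\kappa g$ with $\kappa$ independent of the time and the horizon, and $f\asymp g$ if also $g\lesssim f$. In almost sure statements $\kappa$ may be random. The notation $\tilde{\mathcal O}$ hides powers of $\log T$. The window length $H$ is fixed, except in Theorem 4.3 and its proof.

### B. Problem setting

Consider

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,$$

with dimensions $n_x,n_u,n_y$ and independent noises $w_t\sim\mathcal N(0,\sigma_w^2I)$, $z_t\sim\mathcal N(0,\sigma_z^2I)$.

**Assumption 2.1.** The matrix $A$ is Schur stable, $(A,B,C)$ is minimal, and $\sigma_w,\sigma_z>0$. Also $x_0\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is the steady-state error covariance of the Kalman predictor.

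The input is

$$u_t=\mu_t+\eta_t,\qquad \eta_t=\sigma_t\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,I).$$

The *feedback* $\mu_t$ and the uniformly bounded scale $\sigma_t>0$ may depend on $y_0,\dots,y_t$, on earlier inputs and on private randomization. The vector $\varepsilon_t$ is then drawn independently. Put $E_t=\sum_{s<t}\sigma_s^2$.

**Definition 2.1.** A feedback is *admissible* if $\sum_{t<T}\|u_t\|^2\lesssim T$ almost surely.

An admissible feedback may be nonlinear and time-varying, and every saturated feedback is admissible. Since $A$ is stable, the same energy bound holds for $x_t$ and $y_t$.

For $Q,R\succ0$, let $c_t=y_t^\top Qy_t+u_t^\top Ru_t$. Let $J_*$ be the optimal average cost and $\mathrm{Regret}(T)=\sum_{t<T}(c_t-J_*)$. The optimal input is $-K\hat x_{t|t}$, where $K$ is obtained from the control Riccati solution $P$.

### C. Closed-loop system identification

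Let $L$ be the Kalman gain, $F=AL$ and $\bar A=A-FC$. Stack $v_t=(y_t,u_t)\in\mathbb R^d$, where $d=n_y+n_u$. Then

$$y_t=\sum_{i<t}C\bar A^i[F\ \,B]\,v_{t-1-i}+e_t, \tag{1}$$

where $e_t\sim\mathcal N(0,\Sigma_e)$ is independent of the observed past. Let $\mathbf M$ collect the first $H$ Markov parameters $C\bar A^i[F\ \,B]$. Define

$$\phi_t=(v_{t-1},\dots,v_{t-H}),\qquad V_T=\sum_{t=H}^T\phi_t\phi_t^\top,\qquad \Lambda_T=\lambda_1(V_T).$$

We call $\Lambda_T$ the *excitation*.

## III. ADDITIVE EXPLORATION UNDER ARBITRARY FEEDBACK

### A. Naive exploration

A *schedule of order* $\beta\in(0,1)$ is a deterministic sequence $\sigma_t^2\asymp(t+1)^{-\beta}$. LQG-NAIVE starts with a warm-up of $T_{\rm w}$ steps of white Gaussian input. It then uses $\sigma_t^2=\gamma/\sqrt{l_k}$ on the episode $[l_k,2l_k)$, where $l_k=2^kT_{\rm w}$. This is a schedule of order $1/2$.

### B. FIM-based exploration

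Let

$$\hat I_t=\sum_{i=H}^t\phi_i\phi_i^\top\otimes\hat\Sigma_i^{-1}.$$

The *FIM rule* follows LQG-NAIVE until the warm-up is over and $\lambda_1(\hat I_t)\ge c_{\rm tol}$. From then on it sets $\sigma_t^2=\alpha/\lambda_1(\hat I_t)$. The parameters $\gamma,\alpha,c_{\rm tol}$ are positive constants.

An arbitrary feedback need not come with a model. In Section IV-B we therefore allow any causal weights $\hat\Sigma_i$ that are bounded above and away from zero, so that $\lambda_1(\hat I_t)\asymp\Lambda_t$. Section IV-C uses the empirical weights of [1].

## IV. EXCITATION AND REGRET GUARANTEES

The lower bounds take three steps:

1. Replace the Gram matrix by a block Toeplitz matrix (Lemma 4.1).
2. Describe how well a given regressor direction can be suppressed (Lemma 4.2).
3. Combine these descriptions over all time scales (Lemma 4.3).

All proofs are in the Appendix.

### A. Auxiliary results

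Let $\mathbf T\succ0$ be block Toeplitz with $H\times H$ blocks of size $d$. Its *innovation matrix* $S$ is the Schur complement defined by

$$h^\top Sh=\min_\theta\,(h,\theta)^\top\mathbf T(h,\theta),\qquad h\in\mathbb R^d.$$

**Lemma 4.1.** Under an admissible feedback there is almost surely a finite $\kappa$ with the following property. For every real $t\ge1$ there is a block Toeplitz matrix $\mathbf T_t\succ0$ with $\operatorname{Tr}\mathbf T_t\le\kappa t$ and $\mathbf T_t\preceq V_T+\kappa I$ for all $T\ge t$. Its innovation matrix satisfies

$$\lambda_{n_u+1}(S_t)\gtrsim t,\qquad \lambda_1(S_t)\gtrsim\max\{1,\;E_{t/2}-\kappa\log 2t\}.$$

**Lemma 4.2.** For every unit vector $a\in\mathbb R^{dH}$ there are a set $\mathcal P\subset(0,1)$ of at most $H-1$ points and a nondecreasing family of $d\times d$ matrices $0\prec Z(\rho)\preceq I$, $\rho\in(0,1]$, such that:

(i) $Z(1)\succeq I/2$ and $\det Z(\rho)=\rho/(1+\rho)$.

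(ii) Every block Toeplitz matrix $\mathbf T\succ0$ with innovation matrix $S$ satisfies
$$S\preceq4^H\big(\operatorname{Tr}\mathbf T+a^\top\mathbf Ta/\rho\big)Z(\rho).$$

(iii) If $\rho'\le\rho$ and $(\rho',\rho)\cap\mathcal P=\emptyset$, then $\lambda_{i+1}(Z(\rho'))\ge2^{-d-3}\lambda_i(Z(\rho))$ for all $i<d$.

The matrix $Z(\rho)^{-1}$ is the least cost of absorbing an impulse when energy has price one and activity along $a$ has price $1/\rho$. Part (iii) says that, between consecutive points of $\mathcal P$, this cost can grow substantially in only one direction.

**Lemma 4.3.** Under an admissible feedback the following holds almost surely. For every $T$ with $\ell:=1+\Lambda_T\le T$, there are real times $\ell\le t_1\le\dots\le t_H=T$ and a nonincreasing function $f$ on $[\ell,T]$ such that

$$f(t)\gtrsim t^{-1}\max\{1,\;E_{t/2}-\kappa\log2t\}, \tag{2}$$

$$\ell\gtrsim t_k\prod_{j=\max\{1,\,k-n_u+1\}}^{k}f(t_j),\qquad k=1,\dots,H. \tag{3}$$

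### B. Arbitrary feedback

Set $p_k=0$ for $k\le0$. For $k\ge1$ define

$$(1-\beta)\,p_k=1+\beta\sum_{j=1}^{n_u-1}p_{k-j}. \tag{4}$$

**Theorem 4.1.** Under a schedule of order $\beta$, every admissible feedback satisfies

$$\liminf_{T\to\infty}\ \Lambda_T\big/T^{1/p_H}>0\quad\text{almost surely.}$$

There is an admissible linear time-varying feedback, the same for all plants, for which this lower limit is almost surely finite.

For one input the exponent is $1-\beta$, as it is without feedback. For $n_u\ge H$ it is $(1-\beta)^H$. For fixed $n_u$ it tends to $\max\{0,1-n_u\beta\}$ as $H\to\infty$. Hence, with two or more inputs, naive exploration guarantees no positive exponent uniformly in the window length.

**Theorem 4.2.** Let $\nu=\min\{n_u,H\}$. Under the FIM rule, every admissible feedback satisfies

$$\liminf_{T\to\infty}\ \Lambda_T\big/T^{1/(\nu+1)}>0\quad\text{almost surely.}$$

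There is an admissible feedback for which this lower limit is almost surely finite.

The FIM rule does better because it keeps the variance up when information fails to arrive. It may then spend more exploration energy than the naive rule.

These exponents also control identification of the state-space plant. Let $\mathcal K$ be a compact set of stable predictors of the form (1), of order $n_x$, that contains the true one. The *prediction-error estimate* minimizes $\sum_{t\le T}\|y_t-\hat y_t\|^2$ over $\mathcal K$.

**Corollary 4.1.** Take $H=2n_x$.

(i) Under any admissible feedback, the Markov parameters of the prediction-error estimate almost surely satisfy
$$\|\hat{\mathbf M}_T-\mathbf M\|^2\lesssim\begin{cases}T^{-1/p_{2n_x}}\log T&\text{under a schedule of order }\beta,\\ T^{-1/(n_u+1)}\log T&\text{under the FIM rule.}\end{cases}$$

(ii) Let $n_y=1$ and use a schedule of order $\beta$. For every plant and all large $T$, there are a feedback with $\sup_t\mathbb E\|u_t\|^2\lesssim1$ and a second plant, differing only in $B$, with the following property. Every estimator has $\|\hat{\mathbf M}_T-\mathbf M\|^2\gtrsim T^{-1/p_{n_x}}$ with probability at least $1/4$ at one of the two plants.

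With three inputs and one output, the best exponent that naive exploration can guarantee is thus exponentially small in the plant order. The FIM rule guarantees the exponent $1/4$ at every order.

### C. Certainty-equivalent feedback

In LQG-IF2E [1], $\mathbf M$ is estimated at each time $l_k$ by ridge regression of $y_t$ on $\phi_t$. The Ho–Kalman routine SYSID turns the estimate into $(\hat A,\hat B,\hat C,\hat L)$. The feedback is $\mu_t=-\hat K\tilde x_{t|t}$, where $\hat K$ and $\tilde x$ are the gain and the filter state of this model. The weight $\hat\Sigma_i$ is the average outer product of the filter's prediction errors up to time $i$. We set the filter state and its predictions to zero during the warm-up.

**Theorem 4.3.** Suppose $A$ is invertible. Let $H=\lceil c_H\log T\rceil$ with a sufficiently large constant $c_H$, and let $T_{\rm w}=\lceil\log^5T\rceil$. For all large $T$, with probability at least $1-1/T$, LQG-IF2E satisfies $\Lambda_t\gtrsim\sqrt t$ for $T_{\rm w}\le t\le T$, and
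$$\mathrm{Regret}(T)=\tilde{\mathcal O}(\sqrt T).$$

Invertibility of $A$ lets SYSID recover $L$ from $F$. The proof follows the certainty-equivalence analyses of [1]–[4], with an excitation bound that allows data-dependent variances. We do not use the excitation lemma of [1], whose burn-in time scales as $\sigma_t^{-4}$ and is thus at least of order $t$ here.

## V. NUMERICAL EXAMPLE

The table evaluates Theorems 4.1 and 4.2 for the window $H=12$ used in [1]. The web server studied there has two inputs.

| $n_u$ | Naive rule, general $H$ | Naive rule, $H=12$ | FIM rule, $H=12$ |
|---|---|---|---|
| 1 | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ |
| 2 | $T^{1/(2H)}$ | $T^{1/24}$ | $T^{1/3}$ |
| 3 | $T^{1/(2\mathrm F_{H+2}-2)}$ | $T^{1/752}$ | $T^{1/4}$ |

The mechanism is already visible for $n_u=H=2$. Apply no feedback before time $\sqrt T$, and afterwards set $u_t^{(2)}=\eta_t^{(2)}+T^{1/8}u_{t-1}^{(1)}$. The input variance stays bounded. The combination $T^{-1/8}u_t^{(2)}-u_{t-1}^{(1)}$ collects energy of order $T^{1/4}$ before the switch and $T^{-1/4}\sqrt T$ after it. Each further lag permits one more such switch.

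## VI. CONCLUSIONS

Feedback of bounded power cannot lower the excitation exponent of a single-input system. With several inputs it can, by exactly the amount given by (4). This separates naive from FIM-based exploration, although the latter keeps $\tilde{\mathcal O}(\sqrt T)$ regret under certainty equivalence.

The constants in Theorems 4.1 and 4.2 depend on $H$, and we have not determined the exact rates for windows that grow with $T$. The gap between $p_{n_x}$ and $p_{2n_x}$ in Corollary 4.1 also remains open.

## APPENDIX

Appendix A proves the three lemmas. Appendix B proves the two excitation theorems, Appendix C the corollary, and Appendix D the regret bound. The cited tools (T1)–(T4) are stated in Appendix E.

### A. Proofs of Lemmas 4.1–4.3

#### Proof of Lemma 4.1

For $t$ in a bounded range, take $\mathbf T_t=I$ and adjust the constants. For large $t$, admissibility and the pigeonhole principle give an integer $n\in[t/2,t-1]$ with $\sum_{n-H<s\le n}\|v_s\|^2\lesssim1$.

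Let $\tilde v_s=v_s$ for $0\le s\le n$, and $\tilde v_s=0$ otherwise. Form the windows $\tilde\phi_s$ from $\tilde v$ and put

$$\mathbf T_t=I+\sum_{s\in\mathbb Z}\tilde\phi_s\tilde\phi_s^\top.$$

This matrix is block Toeplitz and has trace $\lesssim t$. Its complete windows all occur in $V_T$, and its incomplete windows have bounded total energy. Hence $\mathbf T_t\preceq V_T+\kappa I$. Clearly $S_t\succeq I$.

Write $v_s^-=(\tilde v_{s-1},\dots,\tilde v_{s-H+1})$ and $h=(h_y,h_u)$. Then

$$h^\top S_th\ge\min_\theta\Big[\|h\|^2+\|\theta\|^2+\sum_{s=0}^n(h^\top v_s+\theta^\top v_s^-)^2\Big].$$

Apply (T1) with noise $\eta_s$ and predictable vector $(\mu_s,y_s,v_s^-)$. The martingale strong law gives $\sum_{s\le n}\eta_s\eta_s^\top\succeq(E_{n+1}/2-\mathcal O(1))I$. Therefore

$$h^\top S_th\ge\big(E_{t/2}/2-\mathcal O(\log t)\big)\|h_u\|^2. \tag{5}$$

When $h_u=0$, apply (T1) with noise $z_s$ and predictable vector $(Cx_s,v_s^-)$ instead. This gives $h^\top S_th\gtrsim t\|h_y\|^2$ on a subspace of dimension $n_y$, so $\lambda_{n_u+1}(S_t)\gtrsim t$.

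Since $\|S_t\|\lesssim t$, the bound $h^\top S_th\gtrsim t$ extends to unit vectors for which $\|h_u\|$ is below a small constant. For all other unit vectors use (5). As $E_t\lesssim t$, the bound on $\lambda_1(S_t)$ follows. ∎

#### Proof of Lemma 4.2

**Construction.** Split $a$ into blocks $a_0,\dots,a_{H-1}\in\mathbb R^d$, and let $a(\zeta)=\sum_ja_j^\top\zeta^j$. By the Fejér–Riesz theorem there is a real polynomial $o$ of degree less than $H$, without zeros in the open unit disc, such that $|o(\zeta)|=\|a(\zeta)\|$ on the unit circle.

On the circle, $|o|^2\le H$ and the mean of $|o|^2$ is one. Writing $o(\zeta)=o(0)\prod_j(1-r_j\zeta)$ with $|r_j|\le1$ then shows that $|o(0)|\ge2^{-H}$. The rational row vector $b=a/o$ is analytic on the closed disc and has unit norm on the circle.

Let $\mathcal H^2$ be the Hardy space of the disc. Let $\mathcal B:(\mathcal H^2)^d\to\mathcal H^2$ be multiplication by $b$, so $\|\mathcal B\|\le1$. Let $\iota$ embed vectors as constant functions, and define

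$$Z(\rho)=\iota^*(I+\mathcal B^*\mathcal B/\rho)^{-1}\iota .$$

Put $q(\zeta)=\zeta^{H-1}o(1/\zeta)$. For $g\in\mathcal H^2$, the function $b^*qg$ equals $\zeta^{H-1}a^*g$ on the circle, and so belongs to $(\mathcal H^2)^d$. Hence $\mathcal B\mathcal B^*(qg)=bb^*qg=qg$.

The closure of $q\mathcal H^2$ has codimension at most $\deg q\le H-1$. Thus $I-\mathcal B\mathcal B^*$ has rank at most $H-1$, and $\mathcal B^*\mathcal B$ has at most $H-1$ spectral points in $(0,1)$. Let $\mathcal P$ be the set of these points. By the spectral theorem,

$$Z(\rho)=\sum_{s\in\mathcal P\cup\{0,1\}}\frac{\rho}{\rho+s}\,\Pi_s,\qquad\Pi_s\succeq0,\quad\sum_s\Pi_s=I. \tag{6}$$

This gives monotonicity, $0\prec Z\preceq I$, and $Z(1)\succeq I/2$.

**Part (i).** The operator $I+\mathcal B^*\mathcal B/\rho$ is Toeplitz with symbol $I+b^*b/\rho$. This symbol has constant determinant $1+1/\rho$, so (T3) gives the claim.

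**Part (ii).** Take $W$ from (T2), with columns $W_i$. Apply the Cauchy–Schwarz inequality for the operator $I+\mathcal B^*\mathcal B/\rho$, and use $\mathcal B(oW_i)=aW_i$:

$$o(0)^2\,h^\top Sh=\sum_i|\langle oW_i,\iota h\rangle|^2\le h^\top Z(\rho)h\,\sum_i\big(\|oW_i\|^2+\|aW_i\|^2/\rho\big).$$

Since $|o|^2\le H$, the last sum is at most $\operatorname{Tr}\mathbf T+a^\top\mathbf Ta/\rho$.

**Part (iii).** Put $X=\sum_{s\le\rho'}\Pi_s$ and $Y=\sum_{s>\rho'}(\rho/s)\Pi_s$. Every $s$ in the second sum is at least $\rho$. For $\theta\in[\rho'/\rho,1]$, (6) therefore gives

$$\tfrac12(X+\theta Y)\preceq Z(\theta\rho)\preceq X+\theta Y. \tag{7}$$

Choose an invertible $\Gamma$ with $X+Y=\Gamma^\top\Gamma$ and $X=\Gamma^\top\operatorname{diag}(\omega_i)\Gamma$, where $0\le\omega_1\le\dots\le\omega_d\le1$. By (7) and part (i),

$$\prod_i\big(\omega_i+\theta(1-\omega_i)\big)=\frac{\det(X+\theta Y)}{\det(X+Y)}\ge\frac{\det Z(\theta\rho)}{2^d\det Z(\rho)}\ge2^{-d}\theta .$$

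Take $\theta=\max\{\omega_2,\rho'/\rho\}$. The product is then at most $4\theta^2$, so $\theta\ge2^{-d-2}$.

For $i\ge2$ we have $\omega_i+(\rho'/\rho)(1-\omega_i)\ge\theta$. By (7), $Z(\rho')\succeq2^{-d-3}Z(\rho)$ as quadratic forms on the hyperplane $\{h:(\Gamma h)_1=0\}$. Cauchy interlacing for the restrictions of both matrices to this hyperplane gives (iii). ∎

#### Proof of Lemma 4.3

Apply Lemma 4.2 to a unit eigenvector $a$ of $V_T$ with eigenvalue $\Lambda_T$. For $t\in[\ell,T]$, put $Z_t=Z(\ell/t)$ and $f(t)=\lambda_1(Z_t)$. Then $f$ is nonincreasing.

Lemma 4.1 gives $a^\top\mathbf T_ta\lesssim\ell$. By Lemma 4.2(ii), $Z_t$ dominates a constant multiple of $S_t/t$. This proves (2), and also $\lambda_{n_u+1}(Z_t)\gtrsim1$. The determinant formula now yields

$$\prod_{i=1}^{n_u}\lambda_i(Z_t)\lesssim\ell/t. \tag{8}$$

Choose $\ell=t_0\le t_1\le\dots\le t_H=T$ to include every point $\ell/s$, $s\in\mathcal P$, that lies in $[\ell,T]$. Lemma 4.2(iii) gives $\lambda_{i+1}(Z_{t_k})\gtrsim\lambda_i(Z_{t_{k-1}})$. Iterating, and using $Z_{t_0}\succeq I/2$, we get

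$$\lambda_i(Z_{t_k})\gtrsim f(t_{k-i+1})\quad(i\le k),\qquad\lambda_i(Z_{t_k})\gtrsim1\quad(i>k).$$

Substitution into (8) proves (3). ∎

### B. Proofs of Theorems 4.1 and 4.2

#### Lower bound in Theorem 4.1

Since $p_H\ge1$, we may assume $\ell=1+\Lambda_T\le T$. By (2), $f(t)\gtrsim t^{-\beta}$. Thus (3) becomes

$$t_k^{1-\beta}\lesssim\ell\prod_{j=\max\{1,\,k-n_u+1\}}^{k-1}t_j^\beta .$$

Induction with (4) gives $t_k\lesssim\ell^{p_k}$. For $k=H$ this reads $T\lesssim\ell^{p_H}$.

#### Upper bound in Theorem 4.1

We use that $\sum_{s\le t}\|\eta_s\|^2\lesssim t^{1-\beta}$, both almost surely and in expectation. If $n_u=1$ or $H=1$, then $1/p_H=1-\beta$ and $\mu=0$ suffices. Otherwise put $m=n_u$ and $N=H-1$. The sequence $p_0,p_1,\dots$ is then strictly increasing.

**Construction for one horizon.** Fix a large $T$, and now put $\ell=T^{1/p_H}$. Define

$$t_k=\ell^{p_k},\qquad g_k=t_k^{\beta/2},\qquad r_k=g_k/g_{k-m+1},\qquad b_k=(r_1\cdots r_k)^{-1},$$

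with $b_k=1$ for $k\le0$. The $b_k$ are nonincreasing, and $b_k=(g_k\cdots g_{k-m+2})^{-1}$. By (4),

$$b_k^2\,t_{k+1}^{1-\beta}=\ell,\qquad0\le k\le N. \tag{9}$$

Let $u^{[j]}$ and $\eta^{[j]}$ denote the coordinate with index $j$ modulo $m$. Signals vanish at negative times. Define

$$\xi_t^j=u_t^{[j]}\quad(-m<j\le0),\qquad\xi_t^j=\xi_t^{j-m}-r_j\,\xi_{t-1}^{j-1}\quad(1\le j\le N). \tag{10}$$

Each $\xi^j_t$ equals $u_t^{[j]}$ plus a linear combination of earlier inputs. The signal $b_N\xi_t^N$ is a fixed combination of $u_t,\dots,u_{t-N}$, in which $u^{[0]}_{t-N}$ has coefficient $\pm1$. Hence $b_N\xi^N_t=a^\top\phi_{t+1}$ for a deterministic $a$ with $\|a\|\ge1$.

Let $k(t)$ count the indices $1\le k\le N$ with $t_k\le t$. For large $T$ it increases by at most one per step. Choose $\mu_t$ so that

$$\xi_t^j=\eta_t^{[j]}\qquad\text{for }k(t)-m<j\le k(t). \tag{11}$$

These indices cover each coordinate once, so (11) defines a causal linear feedback. It is zero while $k(t)=0$.

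**Bounding the input.** Start from a coordinate of $u_t$. Substitute $\xi_s^{j-m}=\xi_s^j+r_j\xi_{s-1}^{j-1}$ whenever $j\le k(s)$. Since $j-1\le k(s-1)$, no index exceeds the current value of $k(\cdot)$, and every branch ends in a term covered by (11).

Along a branch, successive substitution indices $j$ increase by at least $m-1$. We obtain at most $2^N$ terms. Each is a coordinate of some $\eta_{t-i}$, $i\le N$, multiplied by $r_{j_1}\cdots r_{j_i}$, where $j_{n+1}\ge j_n+m-1$ and $j_i\le k(t)$.

Because $g_{j_n}\le g_{j_{n+1}-m+1}$, this product telescopes to at most $g_{k(t)}\le(t+1)^{\beta/2}$. Consequently, uniformly in $T$,

$$\|u_t\|\lesssim\max_{0\le i\le N}\|\varepsilon_{t-i}\|. \tag{12}$$

**Bounding the excitation.** Multiplying (10) by $b_j$ gives

$$b_j\xi_s^j=b_j\xi_s^{j-m}-b_{j-1}\xi_{s-1}^{j-1}.$$

Start from $b_N\xi_t^N$ and apply this identity whenever $j>k(s)$. There are two cases for each term on the right.

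- If $j-m\le k(s)$, the first term is $b_j\eta_s^{[j]}$, and $b_j\le b_{k(s)}$. Otherwise it is $b_{j-m}\xi_s^{j-m}$ times a factor at most one, and we continue.
- The second term has index $j-1\ge k(s-1)$. If equality holds, it is $b_{k(s-1)}\eta_{s-1}^{[j-1]}$. Otherwise we continue.

Therefore $|b_N\xi_t^N|\le2^N\max_{0\le i\le N}b_{k(t-i)}\|\eta_{t-i}\|$. By (9),

$$\sum_{t\le T}(b_N\xi_t^N)^2\lesssim\sum_{k=0}^Nb_k^2\sum_{s\le t_{k+1}}\|\eta_s\|^2\lesssim T^{1/p_H}, \tag{13}$$

both almost surely and in expectation.

**One feedback for all times.** Choose horizons $T_n$ with $T_{n-1}+H\le T_n^{1/p_H}$. On $(T_{n-1},T_n]$ use the feedback built for $T_n$. By (12), the result is admissible.

Test $V_{T_n}$ on the unit vector $a/\|a\|$ built for $T_n$. Windows that meet $[0,T_{n-1}]$ contribute $\mathcal O(T_{n-1})$, and the others are bounded as in (13). Hence $\Lambda_{T_n}\lesssim T_n^{1/p_H}$. ∎

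#### Proof of Theorem 4.2

**Lower bound.** On a path where the tolerance is never reached, $\sigma_t^2\asymp t^{-1/2}$. The lower-bound argument above is pathwise, so it gives $\Lambda_t\to\infty$, a contradiction. The switch therefore occurs almost surely.

With $\ell=1+\Lambda_T$, it follows that $\sigma_t^2\gtrsim1/\ell$ for all $t\le T$. If $\ell\ge\sqrt T$ there is nothing to prove. Otherwise $E_{T/2}\gtrsim T/\ell\ge\sqrt T$, and (2) gives $f(T)\gtrsim1/\ell$. Since $f$ is nonincreasing, (3) with $k=H$ yields $\ell\gtrsim T\ell^{-\nu}$.

**Upper bound.** Choose integers $\tau_n\ge4T_{n-1}$ and set $T_n=\tau_n^{\nu+1}$, with $T_0=1$. On $(T_{n-1},\tau_n]$ let $\mu_t$ be fresh standard Gaussian noise. On $(\tau_n,T_n]$ put $\sigma=\sigma_{\tau_n}$ and

$$\mu_t^{(i)}=\eta_{t-1}^{(i-1)}/\sigma\quad(2\le i\le\nu),$$

with the other coordinates zero. The sequence $\sigma_t$ is eventually nonincreasing on every path, so this feedback is admissible.

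The proof of Lemma 4.3 uses only that the exploration signal is conditionally Gaussian. We may thus count the fresh noise as part of that signal. Then (2) gives $f(\tau_n)\gtrsim1$, and (3) gives $1+\Lambda_{\tau_n}\gtrsim\tau_n$. Hence $\sigma^2\lesssim1/\tau_n$.

For $\tau_n+\nu\le t\le T_n$, telescoping gives

$$\sum_{i=1}^\nu(-\sigma)^{i-1}u^{(i)}_{t-\nu+i}=(-\sigma)^{\nu-1}\eta_t^{(\nu)}.$$

The coefficient vector on the left has norm at least one. Testing $V_{T_n}$ on its normalization gives $\Lambda_{T_n}\lesssim\tau_n+\sigma^{2\nu}T_n\lesssim T_n^{1/(\nu+1)}$. ∎

### C. Proof of Corollary 4.1

**Part (i).** For $\theta\in\mathcal K$, let $\Delta_t(\theta)$ be its prediction minus the true prediction, and put $D(\theta)=\sum_{t\le T}\|\Delta_t(\theta)\|^2$. The minimizer satisfies $D(\hat\theta)\le2\sum_te_t^\top\Delta_t(\hat\theta)$.

For fixed $\theta$ and $c=1/(2\|\Sigma_e\|)$, the process $\exp\big(c\sum_te_t^\top\Delta_t-cD/4\big)$ is a supermartingale. Take a union bound over a $T^{-1}$-net of $\mathcal K$ and apply the Borel–Cantelli lemma. Almost surely, on the net,

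$$\sum_te_t^\top\Delta_t\le D/4+\mathcal O(\log T).$$

The impulse response is a Lipschitz map from $\mathcal K$ to the summable sequences, and $v$ and $e$ have energy $\mathcal O(T)$. Passing from the net to $\mathcal K$ therefore costs $\mathcal O(1)$. Thus $D(\hat\theta)\lesssim\log T$.

Let $\bar A'$ be the estimated predictor matrix, and put $\chi(\zeta)=\det(I-\zeta\bar A)\det(I-\zeta\bar A')$, with $\zeta$ acting as the unit delay. This polynomial has bounded coefficients and clears both denominators. Hence $\chi\Delta_t(\hat\theta)=G\phi_t$ for a matrix $G$ and all $t\ge H=2n_x$.

It follows that $\Lambda_T\|G\|^2\lesssim D(\hat\theta)$. Dividing the power series by $\chi$ gives $\|\hat{\mathbf M}_T-\mathbf M\|\lesssim\|G\|$. Theorems 4.1 and 4.2 complete the proof.

**Part (ii).** Use the one-horizon feedback of Appendix B with window $n_x$, and set $\mu_t=0$ after time $T$. By (12) and (13), the input variance is bounded, and some unit-norm row polynomial $a(\zeta)$ of degree less than $n_x$ satisfies

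$$\mathbb E\sum_{t\le T}(a(\zeta)u_t)^2\lesssim\ell:=T^{1/p_{n_x}}.$$

The pair $(\bar A,C)$ is observable and $n_y=1$. So there is a matrix $B_1$ with $\|B_1\|\asymp1$ and

$$C(I-\zeta\bar A)^{-1}B_1=a(\zeta)/\det(I-\zeta\bar A).$$

Replace $B$ by $B+c\,\ell^{-1/2}B_1$. This leaves $F$ and $\Sigma_e$ unchanged and moves $\mathbf M$ by order $c\,\ell^{-1/2}$. By (1) and the stability of $\bar A$, the Kullback–Leibler divergence between the two laws is $\mathcal O(c^2)$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. The claim follows from the two-point testing bound. ∎

### D. Proof of Theorem 4.3

Constants in this appendix are deterministic. Put $n_s=(\Sigma_e^{-1/2}e_s,\eta_s)$, and reveal its coordinates one at a time. We apply (T1) with $\delta=T^{-3}$ to the polylogarithmically many martingales named below. We also require $x_0$ and all of $w_t,z_t,e_t,\varepsilon_t$, $t\le T$, to be $\mathcal O(\sqrt{\log T})$. For large $T$, these events together fail with probability at most $1/(2T)$.

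Let $\epsilon_k$ be the model error in episode $k$, after the change of basis in (T4). Call the episode *good* if $\epsilon_k$ is below a sufficiently small constant. Suppose for now that all episodes begun before time $t$ are good.

**Bounding the signals.** The optimal loop and $\bar A$ are stable, and the Riccati gain is locally Lipschitz in the model. The closed loops and filters of good episodes are therefore uniformly exponentially stable. Episodes last at least $T_{\rm w}$ steps, so each one contracts its initial condition by at least one half. All signals up to time $t$ are thus $\mathcal O(\sqrt{\log T})$.

**Bounding the excitation.** Consider the windows that end before $t$ and lie in one episode, or in the warm-up. On this interval $n_s$ is the output of a stable time-invariant system with input $v_s$. Its state is $(\hat x_{s|s-1},\tilde x_{s|s-1})$, and its direct term is block triangular and invertible. Therefore

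$$\bar n_s:=(n_{s-1},\dots,n_{s-H})=\mathcal T\phi_s+\mathcal U\psi_s,$$

where $\psi_s$ is that state at time $s-H$. The matrix $\mathcal T$ is invertible, and $\|\mathcal T\|,\|\mathcal U\|\lesssim1$ uniformly in $H$.

Let $G=\sum_s\bar n_s\bar n_s^\top$, and let $E$ be the sum of $\sigma_s^2$ over the interval. By (17), each diagonal entry satisfies $G_{ii}\ge cE-\mathcal O(H+\log T)$ for a constant $c>0$.

In an off-diagonal entry, one factor is revealed before the other. So (15) gives

$$|G_{ij}|^2\lesssim(1+\max\{G_{ii},G_{jj}\})\log T.$$

If $b$ is a large multiple of $H^2\log T$, it follows that

$$|G_{ij}|\le\frac{\sqrt{(G_{ii}+b)(G_{jj}+b)}}{2dH}.$$

Diagonal dominance, after scaling, yields $G+bI\succeq\frac12\operatorname{diag}(G_{ii}+b)$.

For a unit vector $a$, put $h=\mathcal T^{-\top}a$. Then $\|h\|\gtrsim1$ and $a^\top\phi_s=h^\top\bar n_s-h^\top\mathcal U\psi_s$. The vector $\psi_s$ is predictable for every coordinate of $\bar n_s$, so (16) gives

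$$\sum_s(a^\top\phi_s)^2\ge\big(cE/2-\mathcal O(H^2\log T)\big)\|h\|^2 .$$

Summing over the $\mathcal O(\log T)$ intervals gives $\Lambda_t\ge c'E_t-\mathcal O(\log^4T)$ with $c'>0$. The warm-up contributes order $\log^5T$ to $E_t$. Hence

$$\Lambda_t\gtrsim E_t\qquad(t\ge T_{\rm w}). \tag{14}$$

**Closing the induction.** For large $c_H$, truncating (1) after $H$ lags causes an error of at most $1/T$ per step. The ridge regression formula and (15) then give

$$\|\hat{\mathbf M}_{l_k}-\mathbf M\|^2\lesssim H\log T/\Lambda_{l_k}.$$

By (T4) and (14), $\epsilon_k^2\lesssim\log^3T/\Lambda_{l_k}\lesssim\log^{-2}T$. So episode $k$ is good whenever its predecessors are. All episodes are therefore good.

**Bounding the exploration variance.** The signal bound gives $\|\hat\Sigma_i\|\lesssim\log T$. Each prediction error is $e_j$ plus a predictable vector. Use (16) and the above bound on $G$, now with a window of length one and the coordinates of $e$ only. This gives

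$$(i+1)\lambda_1(\hat\Sigma_i)\ge c\,i-\kappa\log T,$$

where $c$ and $\kappa$ do not depend on $c_H$ once $T$ is large. For large $c_H$ we conclude that $\lambda_1(\hat\Sigma_i)\gtrsim1$ for all $i\ge H$.

Thus $\Lambda_t/\log T\lesssim\lambda_1(\hat I_t)\lesssim\Lambda_t$. The tolerance is met at time $T_{\rm w}$, and from then on

$$1/\Lambda_t\lesssim\sigma_t^2\lesssim\log T/\Lambda_t .$$

The upper bound and (14) give $E_{t+1}^2-E_t^2\lesssim\log T$, so $E_T=\tilde{\mathcal O}(\sqrt T)$. The lower bound, (14) and the monotonicity of $\Lambda_t$ give $\Lambda_t\gtrsim t/\Lambda_t$. Hence $\Lambda_t\gtrsim\sqrt t$ and $\epsilon_k^2=\tilde{\mathcal O}(l_k^{-1/2})$.

**Bounding the regret.** Put $\tilde u_t=u_t+K\hat x_{t|t}$. In episode $k$, the difference between the two filter states obeys a stable recursion driven by terms of size $\tilde{\mathcal O}(\epsilon_k)$. Therefore, for a fixed $\varrho<1$,

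$$\|\tilde u_t\|=\tilde{\mathcal O}(\sigma_t+\epsilon_k+\varrho^{\,t-l_k}).$$

It follows that $\sum_{t<T}\|\tilde u_t\|^2=\tilde{\mathcal O}\big(T_{\rm w}+E_T+\sum_kl_k\epsilon_k^2\big)=\tilde{\mathcal O}(\sqrt T)$.

Write $\bar x_t=\hat x_{t|t-1}$, so that $y_t=C\bar x_t+e_t$ and $\hat x_{t|t}=\bar x_t+Le_t$. The Riccati equation gives fixed matrices $N_1,N_2$ such that

$$c_t=\tilde u_t^\top(R+B^\top PB)\tilde u_t+\bar x_t^\top P\bar x_t-\bar x_{t+1}^\top P\bar x_{t+1}+\bar x_t^\top N_1e_t+e_t^\top N_2e_t .$$

Applying this identity to the optimal policy shows that $\mathbb E[e_t^\top N_2e_t]=J_*$.

The terms in $P$ telescope. The sum of $\bar x_t^\top N_1e_t$ is $\tilde{\mathcal O}(\sqrt T)$ by (15). The sum of $e_t^\top N_2e_t-J_*$ is $\tilde{\mathcal O}(\sqrt T)$ with probability at least $1-1/(2T)$, by Bernstein's inequality. Adding these bounds proves the theorem. ∎

### E. Technical tools

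**(T1) Self-normalized bound [12].** Let $n_s$ be conditionally centered Gaussian scalars with predictable variances $\varsigma_s^2\le\bar\varsigma^2$. Let $\psi_s$ be predictable vectors, and put $\Psi=I+\sum_s\psi_s\psi_s^\top$. With probability at least $1-\delta$, for all upper summation limits simultaneously,

$$\Big\|\Psi^{-1/2}\sum_sn_s\psi_s\Big\|^2\le\mathfrak b:=\bar\varsigma^2\big(\log\det\Psi+2\log(1/\delta)\big). \tag{15}$$

If (15) holds for each of the $q$ coordinates of a vector $n_s$, minimization over $g$ shows that, for all $g$ and $h$,

$$\|g\|^2+\sum_s(h^\top n_s+g^\top\psi_s)^2\ge\sum_s(h^\top n_s)^2-q\,\mathfrak b\,\|h\|^2. \tag{16}$$

Letting $\delta\downarrow0$ gives the almost sure version, with $\mathfrak b\lesssim1+\log\det\Psi$.

In the scalar case, $\prod_s(1+\varsigma_s^2/\bar\varsigma^2)^{1/2}\exp(-n_s^2/2\bar\varsigma^2)$ is a martingale. Ville's inequality gives, with probability at least $1-\delta$ and for all upper summation limits,

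$$\sum_sn_s^2\ge\tfrac12\sum_s\varsigma_s^2-2\bar\varsigma^2\log(1/\delta). \tag{17}$$

**(T2) Autoregressive extension [13].** A block Toeplitz matrix $\mathbf T\succ0$ is the covariance of $H$ consecutive values of a stable autoregression whose innovation covariance is $S$. Its transfer function $W\in(\mathcal H^2)^{d\times d}$ from unit white noise satisfies

$$W(0)W(0)^\top=S,\qquad\|W\|^2=\operatorname{Tr}\mathbf T/H,\qquad\|a(\zeta)W\|^2=a^\top\mathbf Ta,$$

where squared Hardy norms are summed over all entries.

**(T3) Matrix Szegő formula [14].** Let $\Phi$ be a Hermitian matrix function on the unit circle, bounded above and below by positive multiples of $I$. Its Toeplitz operator $\mathcal T_\Phi$ satisfies

$$\det(\iota^*\mathcal T_\Phi^{-1}\iota)=\exp\Big(-\frac1{2\pi}\int_0^{2\pi}\log\det\Phi(e^{i\omega})\,d\omega\Big).$$

**(T4) Perturbation bound for SYSID [4, Th. 3.4].** Let $A$ be invertible, let $H\ge2n_x+1$, and let $\sqrt H\|\hat{\mathbf M}-\mathbf M\|$ be sufficiently small. After a change of basis, the output $(\hat A,\hat B,\hat C,\hat L)$ is within $\mathcal O(\sqrt H\|\hat{\mathbf M}-\mathbf M\|)$ of $(A,B,C,L)$. The constants, the change of basis and its inverse are bounded uniformly in $H$. This is because the finite-horizon Gramians of the stable minimal triple $(\bar A,[F\ \,B],C)$ are bounded above and below.
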